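# A short proof of the regularization theorem for nonmonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konnov's regularization theorem concerns finite-dimensional equilibrium problems on closed convex sets. The bifunction is upper semicontinuous in its first argument, convex in its second, and coercive in a weak sense relative to a strongly convex regularizer. We prove this theorem in full from Brouwer's fixed point theorem. By regularizing before truncating the feasible set, we obtain all three of its assertions from a single passage to the limit, with no separate existence theory for unbounded sets.

*Mathematics Subject Classification.* 49J40, 47J20, 65K10.

*Key words and phrases.* Equilibrium problems, coercivity, regularization, Brouwer's theorem.

## 1. Introduction and preliminaries

Throughout, $E$ is a finite-dimensional Euclidean space, $K\subset E$ is nonempty, closed and convex, and $f:K\times K\to\mathbb R$ vanishes on the diagonal. The *equilibrium problem* (EP) asks for $x^*\in K$ with

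$$f(x^*,y)\ge 0\quad\forall y\in K. \tag{1.1}$$

The choices $f(x,y)=\langle G(x),y-x\rangle$ and $f(x,y)=\varphi(y)-\varphi(x)$ give variational inequalities and minimization problems; see Ref. [2] for other examples. For a strongly convex function $\mu$ and $\varepsilon\ge0$, put

$$f_\varepsilon(x,y)=f(x,y)+\varepsilon[\mu(y)-\mu(x)].$$

The *regularization method* takes $\varepsilon>0$, finds $z^\varepsilon\in K$ with

$$f_\varepsilon(z^\varepsilon,y)\ge0\quad\forall y\in K, \tag{1.2}$$

and lets $\varepsilon$ tend to zero.

For variational inequalities, coercivity was used in place of monotonicity to justify this method in Refs. [13], [9]; see also Ref. [8] for the set-valued case. For EPs, Konnov (Ref. [10], Theorem 3.2) showed that conditions **(B)** and **(H)** below make both (1.1) and (1.2) solvable, and make the points $z^\varepsilon$ accumulate at solutions of (1.1). Other coercivity conditions and regularizers were studied later in Refs. [12], [11].

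The proof in Ref. [10] has five steps.

1. Ky Fan's inequality solves the EP on a compact level set of $\mu$.
2. A local-to-global lemma shows that such a solution $x$ solves (1.1) if $f(x,z)\le0$ for some $z$ strictly below the truncation level. This $z$ is $x$ itself or is supplied by coercivity, according to the position of $x$.
3. The coercivity condition is transferred to $f_\varepsilon$, so that Steps 1 and 2 also solve (1.2).
4. The solutions of (1.2) are shown to lie in a fixed level set.
5. One passes to the limit.

Step 2 is the usual route to existence under conditions of this type. Versions of it appear in Ref. [1], Lemma 2.2, and later in Ref. [5], Proposition 5.2, and Ref. [6], Proposition 3.2. We know of no earlier proof of Konnov's theorem that avoids it.

In this paper we remove Steps 2 and 3 and put no new lemma in their place. The observation is that Step 4 tests a point only against points with a smaller value of $\mu$. It therefore applies to every *truncated* regularized problem, and gives a bound independent of both $\varepsilon$ and the truncation level. The limit in Step 5 can then remove the truncation, the regularization, or both. These three choices are the three assertions of the theorem.

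The ingredients that remain are known. The estimate and the limit argument, without truncation, are Konnov's. Exhausting a set by compact convex subsets is classical; compare the escaping sequences of Ref. [3]. For Step 1 we prove the required case of Ky Fan's inequality (Ref. [7]) by the standard partition of unity argument (cf. Ref. [4]). Our contribution is the observation that these ingredients suffice when regularization comes first.

Apart from elementary compactness facts, we use only **Brouwer's theorem** (see Ref. [3]): *a continuous map of a nonempty compact convex subset of $E$ into itself has a fixed point.*

## 2. Coercivity condition and truncated problems

Strong convexity of $\mu:E\to\mathbb R$ means that, for some $\kappa>0$,

$$\mu(\alpha x+(1-\alpha)y)\le\alpha\mu(x)+(1-\alpha)\mu(y)-\tfrac{\kappa}{2}\alpha(1-\alpha)\|x-y\|^2$$

whenever $x,y\in E$ and $\alpha\in[0,1]$. We write

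$$W_\rho=\{x\in K\mid\mu(x)\le\rho\},$$

and allow $\rho=\infty$, so that $W_\infty=K$. The hypotheses are those of Ref. [10].

**(B)** *The set $K\subset E$ is nonempty, closed and convex. For all $x,y\in K$, we have $f(x,x)=0$, the function $f(\cdot,y)$ is upper semicontinuous, and the function $f(x,\cdot)$ is convex.*

**(H)** *The function $\mu:E\to\mathbb R$ is strongly convex and lower semicontinuous, and $r>0$ is such that every $x\in K\setminus W_r$ admits $y\in K$ with $\mu(y)<\mu(x)$ and $f(x,y)\le0$.*

Increasing $r$ preserves **(H)**, so we assume from now on that $W_r\ne\emptyset$. For every $\varepsilon\ge0$, the bifunction $f_\varepsilon$ satisfies **(B)**, since $\mu$ is convex and lower semicontinuous.

For finite $\rho$, the set $W_\rho$ is closed and convex, and it is compact because $\mu$ has bounded level sets. To check this standard fact, let $c$ be the minimum of $\mu$ on the closed unit ball. If $t=\|x\|\ge1$, strong convexity with $y=0$ and $\alpha=1/t$ gives $\mu(x)\ge tc-(t-1)\mu(0)+\frac\kappa2t(t-1)$, which tends to $+\infty$ with $t$.

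For $\varepsilon\ge0$ and $r\le\rho\le\infty$, define

$$S(\varepsilon,\rho)=\{x\in W_\rho\mid f_\varepsilon(x,y)\ge0\quad\forall y\in W_\rho\}.$$

The solution sets of (1.1) and (1.2) are $S(0,\infty)$ and $S(\varepsilon,\infty)$, respectively.

**Proposition 2.1.** *Under **(B)** and **(H)**, the set $S(\varepsilon,\rho)$ is nonempty whenever $\varepsilon>0$ and $r\le\rho<\infty$.*

*Proof.* For $y\in W_\rho$, the set $F(y)=\{x\in W_\rho\mid f_\varepsilon(x,y)\ge0\}$ is compact and contains $y$. The intersection of these sets is $S(\varepsilon,\rho)$. If it is empty, then finitely many of them, say $F(y_1),\dots,F(y_m)$, have no common point. Hence the weights

$$\lambda_i(x)=\frac{\operatorname{dist}(x,F(y_i))}{\sum_{j=1}^m\operatorname{dist}(x,F(y_j))}$$

are well defined and continuous on $W_\rho$. They are nonnegative and sum to one, so Brouwer's theorem gives $x\in W_\rho$ with $x=\sum_i\lambda_i(x)y_i$. Since $\lambda_i(x)>0$ implies $f_\varepsilon(x,y_i)<0$, we reach the contradiction

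$$0=f_\varepsilon(x,x)\le\sum_{i=1}^m\lambda_i(x)f_\varepsilon(x,y_i)<0. \tag{2.1}$$

□

## 3. Regularization method

We now prove Theorem 3.2 of Ref. [10].

**Theorem 3.1** (Konnov). *Under **(B)** and **(H)**, the following assertions hold.*

*(i) EP (1.1) is solvable.*

*(ii) EP (1.2) is solvable for every $\varepsilon>0$.*

*(iii) If $\varepsilon_k>0$ and $z^{\varepsilon_k}$ solves (1.2) with $\varepsilon=\varepsilon_k$, then $\{z^{\varepsilon_k}\}$ has a limit point. If also $\varepsilon_k\to0$, every limit point solves EP (1.1).*

*Proof.* Consider any sequence

$$x^k\in S(\varepsilon_k,\rho_k),\qquad \varepsilon_k>0,\quad r\le\rho_k\le\infty.$$

If $x^k\notin W_r$, then **(H)** gives $y\in K$ with $\mu(y)<\mu(x^k)\le\rho_k$ and $f(x^k,y)\le0$. Thus $y\in W_{\rho_k}$ and $f_{\varepsilon_k}(x^k,y)<0$, contrary to the choice of $x^k$. So the sequence lies in the compact set $W_r$ and has a limit point.

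Suppose in addition that $\varepsilon_k\to\varepsilon\in[0,\infty)$ and $\rho_k\to\infty$, and let $\bar x$ be any limit point. Fix $y\in K$. For large $k$ we have $y\in W_{\rho_k}$, and therefore

$$0\le f_{\varepsilon_k}(x^k,y)=f_\varepsilon(x^k,y)+(\varepsilon_k-\varepsilon)[\mu(y)-\mu(x^k)].$$

The last term tends to zero, because $\min_{W_r}\mu\le\mu(x^k)\le r$. Upper semicontinuity along a subsequence converging to $\bar x$ gives $f_\varepsilon(\bar x,y)\ge0$. Hence $\bar x\in S(\varepsilon,\infty)$.

It remains to choose the sequence.

- For (i), take $\varepsilon_k=1/k$ and $\rho_k=r+k$, with $x^k$ given by Proposition 2.1.
- For (ii), take $\varepsilon_k=\varepsilon$ and $\rho_k=r+k$, with $x^k$ given by Proposition 2.1.
- For (iii), take $\rho_k=\infty$ and $x^k=z^{\varepsilon_k}$. □

The rest of the paper compares this argument with the local-to-global one and is not needed for the proof.

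**Remark 3.2.** Convexity of $f(x,\cdot)$ was used only in (2.1). Since $\mu$ is convex, the same contradiction follows if

$$\sum_i\lambda_if(x,y_i)\ge0\quad\text{for every convex combination }x=\sum_i\lambda_iy_i\text{ of points of }K. \tag{3.1}$$

This is the diagonal convexity of Zhou and Chen (Ref. [14]). Theorem 3.1 therefore holds with (3.1) in place of convexity of $f(x,\cdot)$, the other hypotheses being unchanged.

Under (3.1), the local-to-global lemma can fail at every level $\rho>r$, as the next example shows. So that lemma is not implicit in our argument.

**Example 3.3.** Let $K=[0,\infty)$, $\mu(x)=x^2$, $t_+=\max\{t,0\}$, and

$$f(x,y)=(1-x)_+\big[(x-y)_+-(xy-1)_+\big].$$

This bifunction is continuous and vanishes on the diagonal. It also vanishes for $x\ge1$, so **(H)** holds with $r=1$ and $y=0$. For $0\le x\le1$ and $y\ge0$ we have $xy-1\le y-x$. Hence $f(x,y)\ge(1-x)_+(x-y)$ on $K\times K$, which gives (3.1). Our proof thus applies.

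Now take any finite $\rho>1$ and put $x=1/\sqrt\rho$. Then $\mu(x)<\rho$, and $f(x,y)\ge0$ for all $y\in W_\rho=[0,\sqrt\rho]$. Nevertheless, $f(x,y)<0$ for $y>\sqrt\rho$, so $x$ does not solve (1.1).

**Remark 3.4.** The local-to-global lemma has its own advantage: it extends assertion (i) to explicitly quasiconvex $f(x,\cdot)$; see Ref. [10], Remark 2.6. That variant is not part of Theorem 3.1, and our argument does not give it, because $f_\varepsilon(x,\cdot)$ may then fail to be quasiconvex.

## References

[1] M. Bianchi and R. Pini, *Coercivity conditions for equilibrium problems*, J. Optim. Theory Appl. **124** (2005), 79–92.

[2] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, The Mathematics Student **63** (1994), 123–145.

[3] K. C. Border, *Fixed Point Theorems with Applications to Economics and Game Theory*, Cambridge University Press, Cambridge, 1985.

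[4] F. E. Browder, *The fixed point theory of multi-valued mappings in topological vector spaces*, Math. Ann. **177** (1968), 283–301.

[5] J. Cotrina and Y. García, *Existence results for equilibrium problem*, arXiv:1701.00152, 2017.

[6] J. Cotrina, A. Hantoute and A. Svensson, *Coerciveness condition for quasi-equilibrium problems*, arXiv:1901.09116, 2019.

[7] Ky Fan, *A minimax inequality and applications*, Inequalities III, O. Shisha (ed.), Academic Press, New York, 1972, pp. 103–113.

[8] Y. He, *The Tikhonov regularization method for set-valued variational inequalities*, Abstr. Appl. Anal. **2012** (2012), Article ID 172061.

[9] I. V. Konnov, *On the convergence of a regularization method for variational inequalities*, Comput. Math. Math. Phys. **46** (2006), 541–547.

[10] I. V. Konnov, *Regularization method for nonmonotone equilibrium problems*, J. Nonlinear Convex Anal. **10** (2009), 93–101.

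[11] I. V. Konnov, *Regularized penalty method for general equilibrium problems in Banach spaces*, J. Optim. Theory Appl. **164** (2015), 500–513.

[12] I. V. Konnov and D. A. Dyabilkin, *Nonmonotone equilibrium problems: coercivity conditions and weak regularization*, J. Global Optim. **49** (2011), 575–587.

[13] H. D. Qi, *Tikhonov regularization for variational inequality problems*, J. Optim. Theory Appl. **102** (1999), 193–201.

[14] J. X. Zhou and G. Chen, *Diagonal convexity conditions for problems in convex analysis and quasi-variational inequalities*, J. Math. Anal. Appl. **132** (1988), 213–225.
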